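\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\NCi}{\mathcal{NC}_{irr}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\BP}{\tilde{\mathbb{B}}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{A short proof of the relations between\\ infinitesimal non-commutative cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Celestino, Ebrahimi-Fard and Perales Anaya proved four formulas for the cumulants of a scalar-valued infinitesimal non-commutative probability space. They express the infinitesimal Boolean and free cumulants in terms of each other and in terms of the monotone ones.

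In this note all four formulas are obtained by expanding a single product. The Boolean, free and monotone moment-cumulant formulas arise from placing the kernels $0$, $1$ and $\mathbf 1_{x<y}$ on the edges of the nesting forest of a non-crossing partition. Each of the four relations then corresponds to the difference of two of these kernels. The proof starts from the definitions and uses no Hopf algebras, generating series or differential equations. It also gives the semigroup property of the infinitesimal Boolean Bercovici--Pata maps on algebraic laws.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Free, Boolean and monotone independence each come with a family of cumulants, denoted here by $r_n$, $b_n$ and $h_n$. They are due to Speicher \cite{Spe}, to Speicher and Woroudi \cite{SW}, and to Hasebe and Saigo \cite{HS}, respectively. Lehner \cite{Leh} and Belinschi and Nica \cite{BN1} found direct formulas between the first two families. Arizmendi, Hasebe, Lehner and Vargas \cite{AHLV} expressed both in terms of the third.

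In infinitesimal non-commutative probability the expectation $\varphi$ is accompanied by a second functional $\varphi'$, which plays the role of its derivative. Differentiating the moment-cumulant formulas defines infinitesimal cumulants $r'_n$, $b'_n$ and $h'_n$; see F\'evrier and Nica \cite{FN} and Hasebe \cite{Has}. Our purpose is to give a short proof of the main theorem of Celestino, Ebrahimi-Fard and Perales Anaya \cite{CEP}. In its statement, $\NCi(n)$ is the set of irreducible non-crossing partitions, $\tau(\pi)!$ is the tree factorial, and $\partial$ applies the Leibniz rule to a product of cumulants (see Section \ref{sec:prelim}).

\begin{theorem}[{\cite[Theorem 1.1]{CEP}}]
\label{thm:main}
In every infinitesimal non-commutative probability space $(\A,\varphi,\varphi')$, and for every $n\geq1$, one has the following equalities of functionals $\A^n\to\cc$:
\begin{align}
b'_n&=\sum_{\pi\in\NCi(n)}\partial r_\pi, \label{eq:br}\\
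r'_n&=\sum_{\pi\in\NCi(n)}(-1)^{|\pi|-1}\,\partial b_\pi, \label{eq:rb}\\
b'_n&=\sum_{\pi\in\NCi(n)}\frac{1}{\tau(\pi)!}\,\partial h_\pi, \label{eq:bh}\\
r'_n&=\sum_{\pi\in\NCi(n)}\frac{(-1)^{|\pi|-1}}{\tau(\pi)!}\,\partial h_\pi. \label{eq:rh}
\end{align}
\end{theorem}

As in \cite{FN,CEP}, the derivatives are absorbed by working over the Grassmann numbers, so the task is to prove the undifferentiated formulas over that algebra. For \eqref{eq:br} and \eqref{eq:bh} this has always been easy: one cuts a partition into its irreducible components. The difficulty lies in the signed formulas, above all in \eqref{eq:rh}. In \cite[Section 4]{AHLV} the signs come from a duality $(b,r,h)\mapsto(-r,-b,-h)$. Its construction uses the functional equation of the multivariate $R$-transform, a differential equation of Hasebe and Saigo, and the flow property of its solution. In the work of Ebrahimi-Fard and Patras \cite{EP}, and in \cite{CEP}, the duality is inversion in the character group of a Hopf algebra. There one needs the shuffle identities and the identification of three exponential maps with the three moment-cumulant formulas, followed by inductions on $n$. A further approach goes through a forest formula for pre-Lie algebras \cite{CP}.

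The proof below does without the duality and treats the four formulas at once. Given a function $K$ on $[0,1]^2$, label the blocks of a non-crossing partition by independent uniform points of $[0,1]$, multiply the values of $K$ over all parent--child pairs, and take the mean. Summing with these weights over all non-crossing partitions defines a transform $M_K$, and summing over the irreducible ones defines a transform $T_K$. For a constant $t$, multiplying out $\prod(K+t)$ gives
\begin{equation}
\label{eq:key}
M_t\circ T_K=M_{K+t}.
\end{equation}
The Boolean, free and monotone cumulants belong to the kernels $0$, $1$ and $\chi=\mathbf 1_{x<y}$. Formulas \eqref{eq:br}--\eqref{eq:rh} belong to the differences $1-0$, $0-1$, $\chi-0$ and $\chi-1$.

The closest earlier argument is the proof by Belinschi and Nica of the ordinary version of \eqref{eq:rb}. It rests on their description of the min-max order \cite[Proposition 2.13 and its proof]{BN1}. Lemma \ref{lem:order} below is that description, which we reprove in a few lines by viewing the order as inclusion of sets of intervals. For constant $K$, identity \eqref{eq:key} is the known transition between $t$-Boolean cumulants \cite[Corollary 9.5]{CENPW}. The weights are not new either. The volume interpretation of $1/\tau(\pi)!$ is classical (see \cite[Section 7.3]{JL} for its use with cumulants), and the weights of general indicator kernels occur in the limit theorems of Jekel, Oussi and Wysocza\'nski \cite{JOW}. What we add is the observation that the expansion of Belinschi and Nica can be performed under the integral sign, where it covers the monotone case with no further work.

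The second theorem of \cite{CEP} is an infinitesimal version of results of Belinschi and Nica \cite{BN2,BN3}. It also follows from \eqref{eq:key}. Laws are understood algebraically, with no positivity requirement (see Section \ref{sec:BP}).

\begin{theorem}[{\cite[Theorem 1.2]{CEP}}]
\label{thm:BP}
For an infinitesimal law $\tilde\mu$ on $k$ variables and $t\geq0$, put $\BP_t(\tilde\mu)=(\tilde\mu^{\boxplus(1+t)})^{\uplus\frac1{1+t}}$. Then:
\begin{enumerate}
\item $\BP_s\circ\BP_t=\BP_{s+t}$ for all $s,t\geq0$.
\item $\tilde r_n(\BP_1(\tilde\mu))=\tilde b_n(\tilde\mu)$ for all $n\ge1$. That is, $\BP_1$ is the infinitesimal Boolean Bercovici--Pata bijection.
\end{enumerate}
\end{theorem}

Section \ref{sec:prelim} sets up nestings and cumulants. Section \ref{sec:kernel} introduces the weights and proves \eqref{eq:key}. Theorems \ref{thm:main} and \ref{thm:BP} are deduced in Sections \ref{sec:relations} and \ref{sec:BP}. The standard terminology for partitions is listed in Appendix \ref{sec:appendix}. No result from the literature is used in the proofs.

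\section{Preliminaries}
\label{sec:prelim}

\subsection{Nesting of blocks}
\label{ssec:nesting}

Let $\pi$ be a non-crossing partition. The \emph{span} of a block $V$ is the interval $\ov V=[\min V,\max V]$. If $V$ has a point in the span of another block $U$, then all of $V$ lies between two consecutive elements of $U$, since otherwise the two blocks would cross. We then say that $V$ is \emph{nested} inside $U$. This has two consequences.
\begin{itemize}
\item[(S1)] The spans of two distinct blocks are disjoint, or one lies in the interior of the other.
\item[(S2)] A span that contains a point of $V$ contains $\ov V$. Thus each point belongs to the block with the smallest span containing it, and $\pi$ is determined by its set of spans.
\end{itemize}

A block is \emph{inner} if it is nested inside some block, and \emph{outer} otherwise. So the outer blocks are those with maximal spans. We write $\In(\pi)$ for the set of inner blocks. A partition $\pi\in\NC(n)$ is an interval partition exactly when $\In(\pi)=\emptyset$, and an irreducible one has $|\In(\pi)|=|\pi|-1$.

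The \emph{parent} $p(V)$ of an inner block $V$ is the block with the smallest span strictly containing $\ov V$. This defines the \emph{nesting forest} of $\pi$. Its \emph{tree factorial} is
\[
\tau(\pi)!=\prod_{V\in\pi}d(V),\qquad\text{where}\quad d(V)=|\{U\in\pi:\ov U\subseteq\ov V\}|.
\]

\subsection{Free, Boolean and monotone infinitesimal cumulants}
\label{ssec:cumulants}

An \emph{infinitesimal non-commutative probability space} $(\A,\varphi,\varphi')$ consists of a unital complex algebra and two linear maps $\A\to\cc$ with $\varphi(1)=1$ and $\varphi'(1)=0$. Following \cite{FN}, we combine them into $\tilde\varphi=\varphi+\hbar\varphi'$, with values in the commutative algebra $\GG=\cc[\hbar]/(\hbar^2)$ of Grassmann numbers.

\begin{notation}
A \emph{family} on a set $A$ is a sequence $f=(f_n)_{n\geq1}$ of maps $f_n\colon A^n\to\GG$. For $a=(a_1,\dots,a_n)\in A^n$ and a partition $\pi$ of a subset of $[n]$, put
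\[
f_\pi(a)=\prod_{V\in\pi}f_{|V|}(a_V),
\]
where $a_V$ lists the $a_i$ with $i\in V$ in increasing order of $i$. If $f$ and $f'$ are complex-valued families and $\tilde f=f+\hbar f'$, then $\hbar^2=0$ gives
\begin{equation}
\label{eq:leibniz}
\tilde f_\pi=f_\pi+\hbar\,\partial f_\pi,\qquad\text{where}\quad
\partial f_\pi(a):=\sum_{V\in\pi}f'_{|V|}(a_V)\prod_{U\in\pi\setminus\{V\}}f_{|U|}(a_U).
\end{equation}
\end{notation}

\begin{definition}
Regard $\tilde\varphi$ as the family $\tilde\varphi_n(a_1,\dots,a_n)=\tilde\varphi(a_1\cdots a_n)$ on $\A$. The families $\tilde b=b+\hbar b'$, $\tilde r=r+\hbar r'$ and $\tilde h=h+\hbar h'$ are determined recursively by
\begin{equation}
\label{eq:def}
\tilde\varphi_n=\sum_{\pi\in\II(n)}\tilde b_\pi=\sum_{\pi\in\NC(n)}\tilde r_\pi=\sum_{\pi\in\NC(n)}\frac{1}{\tau(\pi)!}\,\tilde h_\pi .
\end{equation}
Here $b,r,h$ are the \emph{Boolean, free and monotone cumulants}, and $b',r',h'$ are the corresponding \emph{infinitesimal cumulants}.
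\end{definition}

By \eqref{eq:leibniz}, the constant term of \eqref{eq:def} consists of the usual moment-cumulant formulas. The coefficient of $\hbar$ consists of their formal derivatives, which define $b',r',h'$ in \cite{CEP}.

\section{Infinitesimal cumulants from the kernel viewpoint}
\label{sec:kernel}

\subsection{Weights on the nesting forest}

\begin{definition}
A \emph{kernel} is a bounded measurable function $K\colon[0,1]^2\to\cc$. The \emph{weight} of a non-crossing partition $\pi$ is the following integral, with one variable $x_V$ for each block:
\[
w_K(\pi)=\int_{[0,1]^\pi}\ \prod_{V\in\In(\pi)}K(x_{p(V)},x_V)\,dx .
\]
For a family $f$ we define families $M_Kf$ and $T_Kf$ by
\[
(M_Kf)_n=\sum_{\pi\in\NC(n)}w_K(\pi)f_\pi,\qquad
(T_Kf)_n=\sum_{\pi\in\NCi(n)}w_K(\pi)f_\pi .
\]
\end{definition}

The map $M_K$ is a bijection on families, because $(M_Kf)_n$ is $f_n$ plus terms involving only $f_1,\dots,f_{n-1}$.

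\begin{lemma}
\label{lem:weights}
For a constant $t\in\cc$ (with $0^0=1$) and for $\chi(x,y)=\mathbf 1_{x<y}$, we have
\[
w_t(\pi)=t^{|\In(\pi)|},\qquad
w_\chi(\pi)=\frac1{\tau(\pi)!},\qquad
w_{\chi-1}(\pi)=\frac{(-1)^{|\In(\pi)|}}{\tau(\pi)!}.
\]
\end{lemma}

\begin{proof}
The first formula is clear. For the kernel $1-\chi=\mathbf 1_{y\leq x}$, integrate from the leaves to the roots. The integral at a block $V$ is $\int_0^x y^{d(V)-1}dy=x^{d(V)}/d(V)$, where $x=x_{p(V)}$ if $V$ is inner and $x=1$ if $V$ is outer. Hence $w_{1-\chi}(\pi)=1/\tau(\pi)!$. Replacing every $x_V$ by $1-x_V$ gives the second formula, since ties have measure zero. Changing the sign of the kernel gives the third.
\end{proof}

The definition \eqref{eq:def} therefore reads
\begin{equation}
\label{eq:three}
\tilde\varphi=M_0\tilde b=M_1\tilde r=M_\chi\tilde h .
\end{equation}

\subsection{Adding a constant to the kernel}

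For $\pi,\sigma\in\NC(n)$, write $\pi\ll\sigma$ if every span of $\sigma$ is a span of $\pi$. In that case let $D(\pi,\sigma)$ be the set of blocks of $\pi$ whose spans are not spans of $\sigma$. Part (ii) of the next lemma shows that $\ll$ is the min-max order of \cite{BN1}. Informally, $\sigma$ arises from $\pi$ by merging each block in $D(\pi,\sigma)$ with its parent.

\begin{lemma}
\label{lem:order}
\leavevmode
\begin{itemize}
\item[(i)] For fixed $\pi$, the map $\sigma\mapsto D(\pi,\sigma)$ is a bijection from $\{\sigma:\pi\ll\sigma\}$ onto the set of subsets of $\In(\pi)$, and $|\In(\sigma)|=|\In(\pi)|-|D(\pi,\sigma)|$.
\item[(ii)] For fixed $\sigma$, the partitions $\pi\ll\sigma$ are exactly the unions $\bigcup_{W\in\sigma}\pi_W$ with $\pi_W\in\NCi(W)$. Moreover $D(\pi,\sigma)=\bigcup_{W\in\sigma}\In(\pi_W)$, and an inner block of $\pi_W$ has the same parent in $\pi_W$ as in $\pi$.
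\end{itemize}
\end{lemma}

\begin{proof}
(i) The spans of $\sigma$ cover $[n]$, so by (S1) they include all maximal spans of $\pi$. This gives $D(\pi,\sigma)\subseteq\In(\pi)$ and the formula for $|\In(\sigma)|$. The map is injective by (S2).

For surjectivity, delete the spans of any set of inner blocks, and assign each point of $[n]$ to the smallest remaining span that contains it. By (S1), the set $W_I$ assigned to a remaining span $I$ contains the endpoints of $I$, so $\ov{W_I}=I$. If $J\not\subseteq I$, then $W_J$ avoids the interval $I$, so $W_I$ and $W_J$ do not cross. Thus the $W_I$ form a non-crossing partition with the prescribed spans.

(ii) Such a union is non-crossing because $\sigma$ and the $\pi_W$ are, and the outer block of $\pi_W$ has span $\ov W$. So the union is $\ll\sigma$.

Conversely, let $\pi\ll\sigma$. By (S2), applied to both partitions, each $V\in\pi$ lies in the block $W\in\sigma$ with the smallest span containing $\ov V$. Hence $\pi$ is a union of partitions $\pi_W\in\NC(W)$. If $V\notin D(\pi,\sigma)$, then $\ov V=\ov W$. Each $W$ receives one such $V$, so $\pi_W$ is irreducible with outer block $V$. If $V\in D(\pi,\sigma)$, then $\ov V$ and $\ov{p(V)}$ are contained in the same spans of $\sigma$. So $p(V)$ also lies in $W$, and it is the parent of $V$ in $\pi_W$.
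\end{proof}

\begin{proposition}
\label{prop:key}
For every kernel $K$, constant $t\in\cc$ and family $f$, we have $M_t(T_Kf)=M_{K+t}f$.
\end{proposition}

\begin{proof}
By the definitions and Lemma \ref{lem:order}(ii),
\begin{align*}
(M_t(T_Kf))_n
&=\sum_{\sigma\in\NC(n)}t^{|\In(\sigma)|}\prod_{W\in\sigma}\ \sum_{\pi_W\in\NCi(W)}w_K(\pi_W)f_{\pi_W}\\
&=\sum_{\pi\in\NC(n)}f_\pi\sum_{\sigma:\,\pi\ll\sigma}t^{|\In(\sigma)|}\prod_{W\in\sigma}w_K(\pi_W).
\end{align*}
The integrals $w_K(\pi_W)$ involve disjoint sets of variables. By Lemma \ref{lem:order}(ii), their product is the integral over $[0,1]^\pi$ of $\prod_{V\in D(\pi,\sigma)}K(x_{p(V)},x_V)$. By Lemma \ref{lem:order}(i), the inner sum is therefore
\[
\int_{[0,1]^\pi}\sum_{D\subseteq\In(\pi)}t^{|\In(\pi)|-|D|}\prod_{V\in D}K(x_{p(V)},x_V)\,dx
=\int_{[0,1]^\pi}\prod_{V\in\In(\pi)}\big(K(x_{p(V)},x_V)+t\big)\,dx,
\]
which is $w_{K+t}(\pi)$.
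\end{proof}

\section{Infinitesimal cumulant-cumulant relations}
\label{sec:relations}

We first obtain the $\GG$-valued relations, which form Theorem 5.1 of \cite{CEP}.

\begin{theorem}
\label{thm:G}
In every infinitesimal non-commutative probability space,
\[
\tilde b=T_1\tilde r,\qquad
\tilde r=T_{-1}\tilde b,\qquad
\tilde b=T_\chi\tilde h,\qquad
\tilde r=T_{\chi-1}\tilde h .
\]
\end{theorem}

\begin{proof}
Suppose that $M_tg=M_Kf$ with $t$ constant. Proposition \ref{prop:key} gives $M_tg=M_t(T_{K-t}f)$, and so $g=T_{K-t}f$. Apply this to \eqref{eq:three} with $(K,t)=(1,0)$, $(0,1)$, $(\chi,0)$ and $(\chi,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:weights}, the kernels $1$, $-1$, $\chi$ and $\chi-1$ give an irreducible partition $\pi$ the weights
\[
1,\qquad(-1)^{|\pi|-1},\qquad\frac1{\tau(\pi)!},\qquad\frac{(-1)^{|\pi|-1}}{\tau(\pi)!}.
\]
By \eqref{eq:leibniz}, the coefficients of $\hbar$ in Theorem \ref{thm:G} are then \eqref{eq:br}--\eqref{eq:rh}.
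\end{proof}

\begin{remark}
It is pointed out in \cite[Remark 5.2]{CEP} that a direct verification of \eqref{eq:rh} would call for identities between tree factorials. The identity needed is
\[
\sum_{\sigma:\,\pi\ll\sigma}\ \prod_{W\in\sigma}\frac{(-1)^{|\pi_W|-1}}{\tau(\pi_W)!}=\frac1{\tau(\pi)!}.
\]
For instance, for $\pi=\{\{1,4\},\{2\},\{3\}\}$ it reads $1-\frac12-\frac12+\frac13=\frac13$. It is the case $t=1$, $K=\chi-1$ of the computation in Proposition \ref{prop:key}, that is, inclusion--exclusion for the event that no block has a smaller label than its parent. Complementary conditions on edges, like $\chi$ and $1-\chi$ here, also underlie the inversion theorems of Parker and Loday for series counting coloured trees; see \cite{BS}.
\end{remark}

\begin{remark}
The constant terms in Theorem \ref{thm:G} are the ordinary relations of \cite{Leh,BN1,AHLV}, which are thus reproved along the way. The proof of Theorem \ref{thm:G} is unchanged if $\GG$ is replaced by any commutative unital complex algebra.
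\end{remark}

\section{Infinitesimal Boolean Bercovici--Pata bijection}
\label{sec:BP}

An \emph{infinitesimal law on $k$ variables} is a $\cc$-linear map $\tilde\mu\colon\cc\langle z_1,\dots,z_k\rangle\to\GG$ with $\tilde\mu(1)=1$. Through its values on monomials, it is the same thing as a family on the set $\{z_1,\dots,z_k\}$.

\begin{definition}
The free and Boolean cumulants of $\tilde\mu$ are the families $\tilde r(\tilde\mu)=M_1^{-1}\tilde\mu$ and $\tilde b(\tilde\mu)=M_0^{-1}\tilde\mu$. For $s\geq0$, its \emph{convolution powers} are
\[
\tilde\mu^{\boxplus s}=M_1\big(s\,\tilde r(\tilde\mu)\big),\qquad
\tilde\mu^{\uplus s}=M_0\big(s\,\tilde b(\tilde\mu)\big).
\]
The \emph{infinitesimal Boolean Bercovici--Pata bijection} sends $\tilde\mu$ to the law whose free cumulants are $\tilde b(\tilde\mu)$.
\end{definition}

Only constant kernels are needed here, and the computation follows the combinatorial treatment of ordinary laws in \cite{BN3}.

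\begin{proof}[Proof of Theorem \ref{thm:BP}]
Write $\tilde r=\tilde r(\tilde\mu)$. Since $M_1=M_0\circ T_1$, the map $T_1$ takes the free cumulants of any law to its Boolean cumulants. Hence the Boolean cumulants of $\BP_t(\tilde\mu)$ are
\[
\frac1{1+t}\,T_1\big((1+t)\tilde r\big)=T_{1+t}\tilde r,
\]
as both sides give $\tilde r_\pi$ the coefficient $(1+t)^{|\pi|-1}$. Proposition \ref{prop:key} now yields
\[
\BP_t(\tilde\mu)=M_0(T_{1+t}\tilde r)=M_{1+t}\tilde r=M_1(T_t\tilde r).
\]
So $\BP_t(\tilde\mu)$ has free cumulants $T_t\tilde r$. For $t=1$ these equal $\tilde b(\tilde\mu)$, which is the second assertion. The first follows from
\[
\BP_s\big(\BP_t(\tilde\mu)\big)=M_{1+s}(T_t\tilde r)=M_{1+s+t}\tilde r=\BP_{s+t}(\tilde\mu).\qedhere
\]
\end{proof}

\appendix

\section{Appendix: partitions}
\label{sec:appendix}

Let $X$ be a finite non-empty set of integers. A \emph{partition} $\pi$ of $X$ is a set of disjoint non-empty \emph{blocks} with union $X$, and $|\pi|$ is the number of blocks. Two distinct blocks \emph{cross} if there are $i<j<k<l$ with $i,k$ in one and $j,l$ in the other. The partitions without crossing blocks form the set $\NC(X)$. Such a partition is \emph{irreducible} if $\min X$ and $\max X$ share a block, and these form the set $\NCi(X)$. For $X=[n]=\{1,\dots,n\}$ we write $\NC(n)$ and $\NCi(n)$. The set $\II(n)$ of \emph{interval partitions} consists of the partitions of $[n]$ into blocks of consecutive integers.

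\begin{thebibliography}{CEFNPW21}

\bibitem[AHLV15]{AHLV}
Octavio Arizmendi, Takahiro Hasebe, Franz Lehner, and Carlos Vargas.
\newblock Relations between cumulants in noncommutative probability.
\newblock {\em Advances in Mathematics}, 282:56--92, 2015.

\bibitem[BN08a]{BN1}
Serban Belinschi and Alexandru Nica.
\newblock $\eta$-series and a Boolean Bercovici--Pata bijection for bounded $k$-tuples.
\newblock {\em Advances in Mathematics}, 217(1):1--41, 2008.

\bibitem[BN08b]{BN2}
Serban Belinschi and Alexandru Nica.
\newblock On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution.
\newblock {\em Indiana University Mathematics Journal}, 57:1679--1713, 2008.

\bibitem[BN09]{BN3}
Serban Belinschi and Alexandru Nica.
\newblock Free Brownian motion and evolution towards $\boxplus$-infinite divisibility for $k$-tuples.
\newblock {\em International Journal of Mathematics}, 20(3):309--338, 2009.

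\bibitem[BS06]{BS}
Roland Bacher and Gilles Schaeffer.
\newblock On generating series of coloured planar trees.
\newblock {\em S\'eminaire Lotharingien de Combinatoire}, 55:B55e, 2006.

\bibitem[CEFNPW21]{CENPW}
Adrian Celestino, Kurusch Ebrahimi-Fard, Alexandru Nica, Daniel Perales, and Leon Witzman.
\newblock Multiplicative and semi-multiplicative functions on non-crossing partitions, and relations to cumulants.
\newblock arXiv:2106.16072, 2021.

\bibitem[CEFP19]{CEP}
Adrian Celestino, Kurusch Ebrahimi-Fard, and Daniel Perales Anaya.
\newblock Relations between infinitesimal non-commutative cumulants.
\newblock arXiv:1912.04931, 2019. Numbering refers to the revised version.

\bibitem[CP22]{CP}
Adrian Celestino and Fr\'ed\'eric Patras.
\newblock A forest formula for pre-Lie exponentials, Magnus' operator and cumulant-cumulant relations.
\newblock arXiv:2203.11968, 2022.

\bibitem[EFP18]{EP}
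Kurusch Ebrahimi-Fard and Fr\'ed\'eric Patras.
\newblock Monotone, free, and boolean cumulants: a shuffle algebra approach.
\newblock {\em Advances in Mathematics}, 328:112--132, 2018.

\bibitem[FN10]{FN}
Maxime F\'evrier and Alexandru Nica.
\newblock Infinitesimal non-crossing cumulants and free probability of type B.
\newblock {\em Journal of Functional Analysis}, 258(9):2983--3023, 2010.

\bibitem[Has11]{Has}
Takahiro Hasebe.
\newblock Differential independence via an associative product of infinitely many linear functionals.
\newblock {\em Colloquium Mathematicum}, 124:79--94, 2011.

\bibitem[HS11]{HS}
Takahiro Hasebe and Hayato Saigo.
\newblock Joint cumulants for natural independence.
\newblock {\em Electronic Communications in Probability}, 16:491--506, 2011.

\bibitem[JL19]{JL}
David Jekel and Weihua Liu.
\newblock An operad of non-commutative independences defined by trees.
\newblock arXiv:1901.09158, 2019.

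\bibitem[JOW24]{JOW}
David Jekel, Lahcen Oussi, and Janusz Wysocza\'nski.
\newblock General limit theorems for mixtures of free, monotone, and boolean independence.
\newblock arXiv:2407.02276, 2024.

\bibitem[Leh02]{Leh}
Franz Lehner.
\newblock Free cumulants and enumeration of connected partitions.
\newblock {\em European Journal of Combinatorics}, 23(8):1025--1031, 2002.

\bibitem[Spe94]{Spe}
Roland Speicher.
\newblock Multiplicative functions on the lattice of non-crossing partitions and free convolution.
\newblock {\em Mathematische Annalen}, 298:611--628, 1994.

\bibitem[SW97]{SW}
Roland Speicher and Reza Woroudi.
\newblock Boolean convolution.
\newblock {\em Fields Institute Communications}, 12:267--279, 1997.

\end{thebibliography}

\end{document}
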